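# A Short Convergence Proof for the Kuno–Nagai Simplicial Branch-and-Bound Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the convergence theorem for the simplicial algorithm of Kuno and Nagai, which minimizes a continuously differentiable concave function over a polytope. On a small simplex, the underestimator used by the algorithm is a tangent plane lowered by a constant. The value of the generated solution can exceed the lower bound by at most this constant, however far the solution lies from the simplex. This estimate replaces the original limiting argument on nested simplices. For an infinite run with zero tolerance and best-bound selection, it bounds the error in the objective value of every sufficiently late iterate. For a positive absolute tolerance, it gives finite termination under any selection rule.

**Key words:** Global optimization, concave minimization, simplicial algorithm, bisection, convergence proof.

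## 1 Introduction

In this paper, we simplify the convergence analysis of the algorithm REVISED_SBB, due to Kuno and Nagai [7]. It is a variant of Horst's simplicial algorithm [2] in which the linear programming relaxation ignores the constraint that the solution lie in the current simplex. Their main result [7, Theorem 4.3] concerns zero tolerance. It states that a finite run ends with a globally optimal solution, and that in an infinite run with best-bound selection all accumulation points of the generated solutions are globally optimal. The difficulty is that these solutions need not belong to the simplices that produce them, so the shrinking of the simplices does not locate them.

The only earlier proof we know of is the original one. It follows a nested sequence of simplices and takes limits of their centroids, their vertices and the coefficients of their underestimators. It then extracts a convergent subsequence of solutions and applies the gradient inequality for concave functions at the limit. The later simplifications in [5, 6] concern a different theorem, that of Locatelli and Raber [8] on $\omega$-subdivision.

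We borrow the gradient inequality from [7], but apply it at the centroid of the current simplex, before any limit is taken. The generated solution then cancels, leaving a gap of at most a constant times the diameter. The proof of the theorem therefore needs no infinite nested sequence, no subsequence extraction and no convergence of gradients. It also treats the whole sequence of solutions at once, whereas the argument written in [7] follows one branch of the tree. Gap estimates of this form are a standard tool, known as first-order convergence of the bounding operation [1, 10]. Our contribution is the observation that one holds here although the solution may lie outside the simplex.

In Section 2, we describe the algorithm and recall why bisection shrinks the simplices. In Section 3, we check that the bounds are valid and derive the gap estimate. The shrinking and the validity are known facts, also used in [7], and we prove them only to be self-contained. Section 4 proves the theorem and then treats two variants.

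## 2 Problem settings and the algorithm

Given $\mathbf{A}\in\mathbb{R}^{m\times r}$, $\mathbf{B}\in\mathbb{R}^{m\times(n-r)}$ and $\mathbf{b}\in\mathbb{R}^m$, suppose that

$$W=\{(\mathbf{x},\mathbf{y})\mid \mathbf{A}\mathbf{x}+\mathbf{B}\mathbf{y}=\mathbf{b},\ (\mathbf{x},\mathbf{y})\ge\mathbf{0}\}$$

is nonempty and bounded. Let $X$ be its projection onto the $\mathbf{x}$-space, and let $\Delta^1\supset X$ be an $r$-simplex in the nonnegative orthant. Let $f$ be concave and continuously differentiable on an open convex set containing $\Delta^1$. The problem is

$$\mathrm{P}\ \left|\ \begin{array}{ll}\text{minimize} & f(\mathbf{x})\\ \text{subject to} & \mathbf{x}\in X.\end{array}\right.$$

We fix an optimal solution $\mathbf{x}^\circ$ and write

$$z^\circ=f(\mathbf{x}^\circ),\qquad M=\max\{\|\nabla f(\mathbf{x})\|\mid \mathbf{x}\in\Delta^1\}.$$

All norms and diameters are Euclidean.

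### 2.1 Description of the algorithm in [7]

The parameters are $\epsilon\ge0$, $\delta>0$ and $\alpha\in(0,1/2]$. Consider a simplex $\Delta\subset\Delta^1$ with vertices $\mathbf{v}_1,\dots,\mathbf{v}_{r+1}$ and centroid $\mathbf{u}$. Its size is measured by a number $\phi(\Delta)\le\operatorname{diam}\Delta$, such as the length of its shortest or its longest edge.

An affine function $\ell(\mathbf{x})=\boldsymbol{\theta}^{\mathsf T}\mathbf{x}+\theta_0$ is assigned to $\Delta$ as follows. If $\phi(\Delta)\ge\delta$, then $\ell$ interpolates $f$ at the vertices. If $\phi(\Delta)<\delta$, then

$$\boldsymbol{\theta}=\nabla f(\mathbf{u}),\qquad \theta_0=\min_j\{f(\mathbf{v}_j)-\boldsymbol{\theta}^{\mathsf T}\mathbf{v}_j\}.\tag{2.1}$$

In both cases $\ell\le f$ at the vertices, and hence on all of $\Delta$ by concavity.

The first bound is the value of a linear program,

$$\widetilde w(\Delta)=\min\{\ell(\mathbf{x})\mid(\mathbf{x},\mathbf{y})\in W\}.$$

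Solving it gives a minimizer $\tilde{\mathbf{x}}(\Delta)\in X$ and a dual optimal solution $\boldsymbol{\lambda}$, which satisfies

$$\mathbf{A}^{\mathsf T}\boldsymbol{\lambda}\le\boldsymbol{\theta},\qquad \mathbf{B}^{\mathsf T}\boldsymbol{\lambda}\le\mathbf{0},\qquad \mathbf{b}^{\mathsf T}\boldsymbol{\lambda}+\theta_0=\widetilde w(\Delta).\tag{2.2}$$

The second bound is the Lagrangian one,

$$\widehat w(\Delta)=\min\{f(\mathbf{x})-\boldsymbol{\lambda}^{\mathsf T}(\mathbf{A}\mathbf{x}-\mathbf{b})\mid \mathbf{x}\in\Delta,\ \ell(\mathbf{x})\ge\widetilde w(\Delta)\},\tag{2.3}$$

where $\min\emptyset=+\infty$.

The algorithm starts from the list $\mathcal{L}=\{\Delta^1\}$ and the incumbent value $z^*=+\infty$. For $k=1,2,\dots$, it performs the following iteration as long as $\mathcal{L}$ is nonempty.

> **Step 1.** Remove a simplex from $\mathcal{L}$ and call it $\Delta^k$.
>
> **Step 2.1.** Put $\mathbf{x}^k:=\tilde{\mathbf{x}}(\Delta^k)$. If $f(\mathbf{x}^k)<z^*$, put $\mathbf{x}^*:=\mathbf{x}^k$ and $z^*:=f(\mathbf{x}^k)$. If $z^*-\widetilde w(\Delta^k)\le\epsilon$, discard $\Delta^k$ and end the iteration.
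>
> **Step 2.2.** If $z^*-\widehat w(\Delta^k)\le\epsilon$, discard $\Delta^k$ and end the iteration.
>
> **Step 3.** On a longest edge $\mathbf{v}_p$–$\mathbf{v}_q$ of $\Delta^k$, take $\mathbf{v}=(1-\alpha)\mathbf{v}_p+\alpha\mathbf{v}_q$. Add to $\mathcal{L}$ the two children obtained by substituting $\mathbf{v}$ for $\mathbf{v}_p$ and for $\mathbf{v}_q$, respectively.

Under the *best-bound rule*, Step 1 takes a simplex whose bound $\beta(\Delta)$ is least in $\mathcal{L}$. For each simplex, $\beta(\Delta)$ may be fixed as either $\widetilde w(\Delta)$ or $\widehat w(\Delta)$. Thus simplices are ranked by their own bounds, as in the proof in [7]. Ranking them by their parents' bounds is covered in Section 4.2.

### 2.2 Exhaustiveness of bisection

The next lemma and the idea of its proof are classical. See Kearfott [4] for $\alpha=1/2$, and [3, 11] for the general theory.

**Lemma 2.1** *In any infinite run, $\operatorname{diam}\Delta^k\to0$.*

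*Proof:* Let $\rho=\sqrt{1-\alpha(1-\alpha)}<1$. When a simplex $\Delta$ is divided, the point $\mathbf{v}$ satisfies, for every $j$,

$$\begin{aligned}\|\mathbf{v}-\mathbf{v}_j\|^2&=(1-\alpha)\|\mathbf{v}_p-\mathbf{v}_j\|^2+\alpha\|\mathbf{v}_q-\mathbf{v}_j\|^2-\alpha(1-\alpha)\|\mathbf{v}_p-\mathbf{v}_q\|^2\\&\le(\rho\operatorname{diam}\Delta)^2.\end{aligned}$$

Follow $r$ successive bisections from a simplex of diameter $D$, and call its $r+1$ vertices old. By this inequality, only an edge joining two old vertices can be longer than $\rho D$. While the diameter exceeds $\rho D$, each bisection therefore removes an old vertex. After $r$ removals no such edge is left, so $r$ bisections reduce the diameter to at most $\rho D$.

A simplex at depth $s$ of the tree thus has diameter at most $\rho^{\lfloor s/r\rfloor}\operatorname{diam}\Delta^1$. Each depth has finitely many simplices and none is selected twice, so the depth of $\Delta^k$ tends to infinity. ■

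## 3 Lower bounds and the gap estimate

The validity of the bounds is a matter of weak duality (cf. [7, Proposition 4.1]).

**Lemma 3.1** *We have $\widetilde w(\Delta)\le\widehat w(\Delta)$. If $\mathbf{x}^\circ\in\Delta$, then $\widehat w(\Delta)\le z^\circ$.*

*Proof:* Each $\mathbf{x}\in\Delta$ satisfies $\mathbf{x}\ge\mathbf{0}$ and $f(\mathbf{x})\ge\ell(\mathbf{x})$. Hence (2.2) gives

$$f(\mathbf{x})-\boldsymbol{\lambda}^{\mathsf T}(\mathbf{A}\mathbf{x}-\mathbf{b})\ge(\boldsymbol{\theta}-\mathbf{A}^{\mathsf T}\boldsymbol{\lambda})^{\mathsf T}\mathbf{x}+\widetilde w(\Delta)\ge\widetilde w(\Delta).$$

If $\mathbf{x}^\circ\in\Delta$, then $\mathbf{x}^\circ$ is feasible in (2.3). Choosing $\mathbf{y}$ with $(\mathbf{x}^\circ,\mathbf{y})\in W$, we get $\widehat w(\Delta)\le z^\circ+\boldsymbol{\lambda}^{\mathsf T}\mathbf{B}\mathbf{y}\le z^\circ$. ■

The following estimate takes the place of the limiting argument in [7, Lemma 4.2].

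**Lemma 3.2** *If $\operatorname{diam}\Delta<\delta$, then $\tilde{\mathbf{x}}=\tilde{\mathbf{x}}(\Delta)$ satisfies*

$$f(\tilde{\mathbf{x}})\le\widetilde w(\Delta)+2M\operatorname{diam}\Delta.$$

*Proof:* Let $\mathbf{v}_j$ attain the minimum in (2.1), so that $\widetilde w(\Delta)=f(\mathbf{v}_j)+\nabla f(\mathbf{u})^{\mathsf T}(\tilde{\mathbf{x}}-\mathbf{v}_j)$. Since $f$ is concave and $M$-Lipschitz on $\Delta^1$,

$$\begin{aligned}f(\tilde{\mathbf{x}})&\le f(\mathbf{u})+\nabla f(\mathbf{u})^{\mathsf T}(\tilde{\mathbf{x}}-\mathbf{u})\\&=\widetilde w(\Delta)+f(\mathbf{u})-f(\mathbf{v}_j)+\nabla f(\mathbf{u})^{\mathsf T}(\mathbf{v}_j-\mathbf{u})\\&\le\widetilde w(\Delta)+2M\operatorname{diam}\Delta.\end{aligned}\tag{3.1}$$

■

## 4 Convergence properties

### 4.1 Proof of the main theorem

We use the usual invariant of branch-and-bound. A simplex containing $\mathbf{x}^\circ$ either passes it to a child or is discarded, and by Lemma 3.1 it can be discarded only when $z^*\le z^\circ+\epsilon$. Since $z^*$ never increases, before and after every iteration

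$$\text{some member of }\mathcal{L}\text{ contains }\mathbf{x}^\circ,\quad\text{or}\quad z^*\le z^\circ+\epsilon.\tag{4.1}$$

The following is Theorem 4.3 of [7], with an error bound added.

**Theorem 4.1** *Let $\epsilon=0$. If the algorithm stops, then $\mathbf{x}^*$ is globally optimal for P. If it runs forever under the best-bound rule, then*

$$0\le f(\mathbf{x}^k)-z^\circ\le2M\operatorname{diam}\Delta^k\qquad\text{whenever }\operatorname{diam}\Delta^k<\delta,\tag{4.2}$$

*and all accumulation points of $\{\mathbf{x}^k\}$ are globally optimal for P.*

*Proof:* When the algorithm stops, $\mathcal{L}$ is empty and (4.1) gives $z^*=z^\circ$.

In an infinite run, $\beta(\Delta^k)\le z^\circ$ for every $k$. Indeed, suppose otherwise. By the best-bound rule, every simplex listed at the start of iteration $k$ has $\widehat w\ge\beta>z^\circ$. None of them contains $\mathbf{x}^\circ$, by Lemma 3.1, so $z^*=z^\circ$ by (4.1). They are then all discarded in turn and the algorithm stops, a contradiction.

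Thus $\widetilde w(\Delta^k)\le\beta(\Delta^k)\le z^\circ$. Since $\mathbf{x}^k\in X$, Lemma 3.2 yields (4.2), and Lemma 2.1 then gives $f(\mathbf{x}^k)\to z^\circ$. As $X$ is closed and $f$ is continuous, each accumulation point is feasible and has value $z^\circ$. ■

The same estimate gives Corollary 4.4 of [7], for an arbitrary selection rule.

**Corollary 4.2** *Let $\epsilon>0$. Under any selection rule, the algorithm stops with $\mathbf{x}^*\in X$ and $f(\mathbf{x}^*)\le z^\circ+\epsilon$.*

*Proof:* In an infinite run, Lemmas 2.1 and 3.2 would give

$$z^*-\widetilde w(\Delta^k)\le f(\mathbf{x}^k)-\widetilde w(\Delta^k)\le\epsilon$$

at Step 2.1 for all large $k$. Every late iteration would then shorten the finite list $\mathcal{L}$, which is impossible. Hence the algorithm stops, and (4.1) gives the inequality. ■

### 4.2 Two variants

The proof of the theorem is now complete. We add two extensions, on which it does not depend.

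First, differentiability can be dropped from Theorem 4.1 and Corollary 4.2. On a compact subset of its open convex domain, a finite concave function is Lipschitz and has nonempty, uniformly bounded sets of supergradients [9, Theorem 24.7]. Let $M$ bound both the Lipschitz constant and the norms of the supergradients on $\Delta^1$, and use any supergradient at $\mathbf{u}$ in place of $\nabla f(\mathbf{u})$. The proofs above apply unchanged.

Second, an implementation may queue each child under its parent's bound and compute its own bounds only when it is selected. For this case we do use the continuity of $\nabla f$.

**Proposition 4.3** *Let $f$ be as in Section 2 and let $\epsilon=0$. Suppose that, for $k\ge2$, Step 1 takes a simplex whose parent has the least bound $\beta$. In an infinite run, $f(\mathbf{x}^k)\to z^\circ$, and so all accumulation points of $\{\mathbf{x}^k\}$ are globally optimal for P.*

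*Proof:* Let $\Delta^i$, with $i=i(k)$, be the parent of $\Delta^k$. Each simplex has at most two children, so $i\to\infty$ as $k\to\infty$.

We first show that $\widetilde w(\Delta^i)\le z^\circ$ for all large $k$. If $\mathcal{L}$ always has a member containing $\mathbf{x}^\circ$, then the parent of that member also contains $\mathbf{x}^\circ$. The selection rule and Lemma 3.1 then give $\widetilde w(\Delta^i)\le\beta(\Delta^i)\le z^\circ$. Otherwise, (4.1) shows that $z^*=z^\circ$ from some iteration on, and every simplex divided afterwards has $\widetilde w<z^\circ$.

Now put $t(\mathbf{u},\mathbf{x})=f(\mathbf{u})+\nabla f(\mathbf{u})^{\mathsf T}(\mathbf{x}-\mathbf{u})$, which is uniformly continuous on $\Delta^1\times\Delta^1$. The centroids of $\Delta^k$ and $\Delta^i$ satisfy $\|\mathbf{u}^k-\mathbf{u}^i\|\le\operatorname{diam}\Delta^i\to0$. For large $k$, the point $\mathbf{x}^k$ minimizes $t(\mathbf{u}^k,\cdot)$ on $X$ by (2.1). Therefore

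$$z^\circ\le f(\mathbf{x}^k)\le t(\mathbf{u}^k,\mathbf{x}^k)\le t(\mathbf{u}^k,\mathbf{x}^i)=t(\mathbf{u}^i,\mathbf{x}^i)+o(1)\le z^\circ+o(1),$$

where the last inequality follows from (3.1) for $\Delta^i$. ■
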